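# Model averaging with unknown variance: Exact risk ratios and residual degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mallows-type model averaging (MA) requires the error variance, which is usually estimated from the $d$ residual degrees of freedom left by a full model of dimension $p$. We ask how large $d$ must be. For Gaussian errors and a correct full model, we find the minimax ratio to the optimal MA risk, with its exact leading constant, for every $d$. For all subsets of an orthogonal basis, the ratio is asymptotic to $\max\{2\log p,\ c_d\,p^{2/(d+2)}\}$, where $c_0=1$ and $c_d\to e$. The known-variance limit $2\log p$ therefore survives down to $d\approx 2\log p/\log\log p$, and no further. No coordinatewise plug-in rule reaches this threshold, but a three-step averaging estimator does. For general candidate sets of moderate size that include the null and full models, the ratio is asymptotically independent of the candidates. Its value gives a necessary and sufficient condition for asymptotic optimality, which requires exponentially fewer residual degrees of freedom than classical Mallows averaging does.

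## 1 Introduction

Model averaging (MA) replaces the choice of one regression model by a weighted combination of several. For least squares estimators, the standard weights minimize a Mallows criterion (Mallows, 1973; Hansen, 2007). The resulting Mallows MA (MMA) estimator is usually justified by asymptotic optimality (AOP), which says that it eventually performs as well as the best convex combination of the candidates (Wan et al., 2010; Zhang, 2021).

Peng (2025) proved finite-sample risk bounds for MMA with general candidates. That paper also showed that, for all subsets of $p$ orthogonal regressors, the best possible risk ratio is asymptotically $2\log p$. This ratio is attained by a Mallows-type estimator called Adap.

These procedures need the error variance $\sigma^2$. The usual estimate comes from the $d=n-p$ residual degrees of freedom of the full model, and $d$ can be very small. A principal component basis built from more regressors than observations typically leaves none. This raises two questions.

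*How many residual degrees of freedom does AOP require?* With the residual variance estimator, Theorem 1 of Peng (2025) adds a term of order $n/d$ to the unnormalized risk. The bound does not reveal whether this cost belongs to the problem or only to MMA.

*How many does all-subset MA require?* Corollary 3 of Peng (2025) keeps the ratio $2\log p$ when $p(\log p)^2=O(n)$, so that almost the whole sample is left for the residuals. To our knowledge, the smallest sufficient $d$ has not been determined, nor has the minimax ratio below it.

### 1.1 Contributions

First, we reduce the cost of an unknown variance to a one-dimensional problem. Its value $\Lambda$ gives a finite-sample lower bound for every candidate set that contains the null and full models.

Second, we find the exact asymptotic minimax ratio for $M$ general candidates, allowing an additive risk remainder $a\sigma^2$ with $M^2\ll a\ll p$. AOP is possible if and only if $d/\log(p/a)\to\infty$. Classical MMA needs $d\gtrsim p/a$ even for a bounded ratio.

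Third, we prove that the all-subset minimax ratio is asymptotic to the *maximum* of $2\log p$ and $\Lambda$. Thus the cost of searching over subsets and the cost of not knowing the variance neither multiply nor add. An explicit estimator attains this value uniformly in $d$.

Fourth, we show that coordinatewise plug-in rules cannot reach the resulting threshold. We also find the exact ratio when the full model may be misspecified.

### 1.2 Other related work

*Upper bounds with unknown variance.* The closest work is Giraud (2008), who studies exponential weights with a residual variance estimator. Giraud's Theorem 1 needs $d$ of order $\log n$ at a fixed temperature, and its condition involves the same chi-square rate function as our Theorem 1. It compares the estimator with a penalized selection oracle and is not a minimax result in $d$. Baraud et al. (2009) treat model selection with unknown variance, and Golubev (2011) treats ordered smoothers.

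*Lower bounds with unknown variance.* Verzelen (2012) showed that simultaneous adaptation to sparsity and variance fails for ultra-high-dimensional designs; see also Giraud et al. (2012). Baraud (2004) studied the effect of variance uncertainty on confidence balls. The idea of making a random signal look like noise comes from this literature. We use it in a form that loses no constant.

*Optimal risk ratios.* The factor $2\log p$ goes back to Donoho and Johnstone (1994) and Foster and George (1994). Recent work compares selection and averaging oracles (G. Cui and Yang, 2026; B. Cui and Yang, 2026) and finds aggregation rates for affine estimators (Peng, 2026). Our subject is the dependence of the minimax ratio on $d$.

### 1.3 Organization

Section 2 sets up the problem. Section 3 treats general candidates, and Section 4 treats all subsets. Section 5 discusses limitations. All proofs are in the Appendix.

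## 2 Problem setup

### 2.1 Setup and notation

Let $\mathbb V\subseteq\mathbb R^n$ be a known subspace of dimension $p$, called the full model, and let $d=n-p\ge0$.

**Assumption 1.** We observe $y\sim N(\mu,\sigma^2I_n)$ with $\mu\in\mathbb V$.

**Assumption 2.** The candidate set $\mathcal M$ consists of $M$ subspaces of $\mathbb V$, including $\{0\}$ and $\mathbb V$.

Both assumptions hold throughout, except that Corollary 3 drops the condition $\mu\in\mathbb V$.

Let $P$ be the projection onto $\mathbb V$. Fix an orthonormal basis of $\mathbb V$ and identify vectors in $\mathbb V$ with their coordinates. Write $z$ for $Py$ and $\theta$ for $P\mu$. Then
$$z=\theta+\sigma\xi,\qquad S\triangleq\|y-Py\|^2=\sigma^2W,$$
where $\xi\sim N(0,I_p)$ and $W\sim\chi^2_d$ are independent, with $W=0$ if $d=0$. For $d\ge1$, put $\hat\sigma^2=S/d$.

Let $P_1,\dots,P_M$ be the $p\times p$ projections onto the candidates. For $w$ in the unit simplex, set $A_w=\sum_mw_mP_m$ and $B_w=I_p-A_w$. The optimal MA risk is
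$$R^*=\min_w\big\{\|B_w\theta\|^2+\sigma^2\operatorname{tr}A_w^2\big\}.$$
Given a variance value $v\ge0$, MMA chooses a minimizer $\hat w_v$ of
$$\mathcal C_v(w)=\|B_wz\|^2+2v\operatorname{tr}A_w$$
and returns $\hat\theta_v=A_{\hat w_v}z$. Classical MMA uses $v=\hat\sigma^2$.

We allow prior information of the form $\bar\sigma^2/K\le\sigma^2\le\bar\sigma^2$, where $\bar\sigma$ and $K\ge1$ are known. The case $K=1$ is a known variance. The notation $K=\infty$ means that $\sigma>0$ is unrestricted, and then we set $\bar\sigma=\infty$. For $a>0$, define
$$\rho(\hat\mu)=\sup_{\mu,\sigma}\frac{\mathbb E\|\hat\mu-\mu\|^2}{a\sigma^2+R^*},\qquad \rho^*=\inf_{\hat\mu}\rho(\hat\mu),\qquad N=\frac pa. \tag{2.1}$$
The infimum is over all estimators. The full least squares estimator shows that $\rho^*\le N$. If $\rho(\hat\mu)\to1$, then $\hat\mu$ has the AOP property along every sequence with $R^*/(a\sigma^2)\to\infty$.

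**Q1.** What is $\rho^*$ for a general candidate set, and when does it tend to one?

**Q2.** What is $\rho^*$ for all-subset MA with $a=1$, and when is it asymptotic to $2\log p$?

The letters $c$ and $C$ denote positive absolute constants. We write $\wedge$ and $\vee$ for minimum and maximum.

### 2.2 A one-dimensional weighting problem

Suppose that $z$ looks like a standard normal vector, and that we estimate $\theta$ by $g(S)z$. If $z$ is pure noise, the loss is about $pg^2$, against a benchmark of $a$. If instead $\sigma^2=1/t$ is small and $z$ is mostly signal, the loss is about $p(1-g)^2$, against a benchmark of about $p/t$. This motivates the definition
$$\Lambda(N,d,K)=\inf_g\ \max\Big\{N\,\mathbb Eg(W)^2,\ \sup_{1\le t\le K}t\,\mathbb E[1-g(W/t)]^2\Big\}, \tag{2.2}$$
where $g:[0,\infty)\to[0,1]$ is measurable and $t$ is finite.

For $d\ge1$, let $\pi_d(s)=s^{d/2-1}/\{2^{d/2}\Gamma(d/2)\}$ and
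$$I_d=\inf\Big\{\int_0^\infty h^2\pi_d:\ 0\le h\le1,\ \sup_{t>0}t\,\mathbb E[1-h(W/t)]^2\le1\Big\}.$$
Set $c_d=I_d^{2/(d+2)}$ and $c_0=1$.

**Proposition 1.**

(i) *The infimum in (2.2) is attained by a nonincreasing function $g_*$.*

(ii) *$\Lambda(N,0,K)=(N^{-1/2}+K^{-1/2})^{-2}$.*

(iii) *We have $0<c_d<e$, and $c_d\to e$ as $d\to\infty$. With $\Lambda_0=c_dN^{2/(d+2)}$,*
$$\Lambda_0-2\sqrt{\Lambda_0}\le\Lambda(N,d,\infty)\le\Lambda_0.$$

(iv) *For $N\ge1$, we have $\frac14(K\wedge N^{2/(d+2)})\le\Lambda(N,d,K)\le K\wedge eN^{2/(d+2)}$.*

## 3 General candidate models

### 3.1 Fundamental limit

**Proposition 2.** *For all $p,d,K,a$ and $\mathcal M$, we have $\rho^*\ge\Lambda(N,d,K)-2$. If $d=0$ and $K=\infty$, then $\rho^*=N$.*

The next theorem gives the exact asymptotic value. Put $H(t)=\log t+1/t-1$, which increases from $0$ to $\infty$ on $[1,\infty)$. Let $T(\gamma)\ge1$ solve $H(T)=\gamma$.

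**Theorem 1.** *Let $K=\infty$. Suppose that $M^2=o(a)$, $N\to\infty$, and $2(\log N)/d\to\gamma\in[0,\infty]$, where the quotient is $\infty$ when $d=0$.*

(i) *If $\gamma<\infty$, then $\rho^*\to T(\gamma)$.*

(ii) *If $\gamma=\infty$, then $\rho^*\sim c_dN^{2/(d+2)}\to\infty$.*

*The lower bounds hold without the condition on $M$.*

Consequently, under the conditions on $M$ and $N$, we have $\rho^*\to1$ if and only if $d/\log N\to\infty$. At the critical scale, $d\sim2\log N$ gives a limit of about $6.3$, and $d\sim20\log N$ gives about $1.6$. The geometry of the candidates plays no role.

The condition $M^2=o(a)$ corresponds to the usual AOP condition $M^2\sigma^2/R^*\to0$ of Zhang (2021) and Peng (2025).

### 3.2 Attainability

We first record what classical MMA achieves.

**Proposition 3.** *For $d\ge1$,*
$$\frac{cN}{d}\le\rho(\hat\theta_{\hat\sigma^2})\le1+C\Big(\frac{M^2}{a}+\frac Nd\Big).$$

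Classical MMA overfits whenever $\hat\sigma^2$ falls slightly below $\sigma^2$. This matters most when $R^*$ is small, and in that case the candidates themselves reveal the variance. For $0<\varepsilon<1$, define
$$\hat v=\min\Big\{\frac{\|B_wz\|^2}{\operatorname{tr}B_w^2}:\ \operatorname{tr}B_w^2\ge\varepsilon^2p\Big\}. \tag{3.1}$$
This estimate is related to generalized cross-validation (Craven and Wahba, 1979). It does not use $S$. It is almost surely positive, since $z$ almost surely lies in no proper candidate subspace.

When $\gamma<\infty$, we use $\hat v$ unless the data contradict it. For $u>1$, let
$$\mathcal E=\Big\{\hat v\le u\hat\sigma^2,\ \ \min_w\mathcal C_{\hat v}(w)\le(1+\varepsilon)p\hat v\Big\},\qquad \hat\theta^{(1)}=\hat\theta_{\hat v}1_{\mathcal E}+\hat\theta_{\hat\sigma^2}1_{\mathcal E^c}.$$
When $\gamma=\infty$, we average with the full model:
$$\hat\theta^{(2)}=(1-G)\hat\theta_{\hat v}+Gz,\qquad G=g_*\big((1+\varepsilon)S/\hat v\big).$$

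**Theorem 2.** *Assume the conditions of Theorem 1, and keep $u$ and $\varepsilon$ fixed.*

(i) *If $\gamma<\infty$, $u>T(\gamma)$ and $\varepsilon\le1/(2u)$, then*
$$\limsup\rho(\hat\theta^{(1)})\le u(1+\sqrt\varepsilon)\vee(1+2u\varepsilon^{1/4})^2.$$

(ii) *If $\gamma=\infty$, then*
$$\limsup\frac{\rho(\hat\theta^{(2)})}{\Lambda(N,d,\infty)}\le\frac{1+\varepsilon}{(1-\varepsilon)^2}.$$

Letting $\varepsilon\downarrow0$, and then $u\downarrow T(\gamma)$ in part (i), gives the upper bounds in Theorem 1.

### 3.3 Implications for all-nested MA

Let $\mathcal M_{AN}$ consist of the spans of the first $k$ basis vectors, $0\le k\le p$. This set violates $M^2=o(a)$, but the conclusion persists.

**Corollary 1.** *Theorem 1 holds for $\mathcal M_{AN}$ with the condition $M^2=o(a)$ replaced by $(\log p)^2=o(a)$.*

For example, if $a=p^\alpha$ with $0<\alpha<1$, then $\rho^*\to1$ exactly when $d/\log p\to\infty$. Classical MMA needs $d\gtrsim p^{1-\alpha}$.

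## 4 All-subset candidate models

Let the candidates be the spans of all $2^p$ subsets of the basis. Then $A_w$ ranges over all diagonal matrices with entries in $[0,1]$, and
$$R^*=\sum_{j=1}^p\frac{\sigma^2\theta_j^2}{\sigma^2+\theta_j^2}.$$
We take $a=1$ and denote the minimax ratio by $\rho^*_{AS}$. This is the scale-invariant form of the ratio in Peng (2025).

### 4.1 Fundamental limit

**Theorem 3.** *As $p\to\infty$, uniformly in $d\ge0$ and $K\in[1,\infty]$,*
$$\rho^*_{AS}=[1+o(1)]\max\{2\log p,\ \Lambda(p,d,K)\}.$$
*In particular, for $K=\infty$,*
$$\rho^*_{AS}=[1+o(1)]\max\{2\log p,\ c_d\,p^{2/(d+2)}\}. \tag{4.1}$$

**Corollary 2.** *Let $p\to\infty$.*

(i) *If $K=\infty$, then $\rho^*_{AS}\sim2\log p$ if and only if*
$$\limsup\Big\{\frac{2\log p}{d+2}-\log\log p\Big\}\le\log2-1.$$

(ii) *If $d=0$, then $\rho^*_{AS}\sim2\log p$ if and only if $\limsup K/(2\log p)\le1$.*

With an unrestricted variance and $d=0,1,2$, the ratio has order $p$, $p^{2/3}$ and $p^{1/2}$, respectively. It falls to its known-variance value at $d\sim2\log p/\log\log p$. In a saturated design, it is enough to know $\sigma^2$ within the diverging factor $2\log p$, and even the leading constant is then unaffected.

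### 4.2 Attainability

Minimizing a Mallows criterion with variance value $\lambda^2$ over all subsets applies
$$\delta_\lambda(x)=(1-\lambda^2/x^2)_+\,x$$
to each coordinate. This is the nonnegative garrote (Breiman, 1995; Gao, 1998), and Adap takes $\lambda=\sigma\sqrt{2\log p}$.

Let $p\ge3$ and $\eta=(\log p)^{-1/6}/10$. Define $q$ by $\mathbb P(|\xi_1|\le q)=\eta$. Our estimator has three steps.

**Step 1.** Let $|z|_{(m)}$ be the $m$-th smallest of the $|z_j|$, where $m=\lceil\eta p\rceil$. Set
$$\hat\tau=\bar\sigma\wedge\frac{|z|_{(m)}}{(1-\eta)q}.$$

**Step 2.** Let $\hat\lambda$ be the largest $\lambda\in[0,\hat\tau\sqrt{2\log p}\,]$ such that
$$\|z-\delta_\lambda(z)\|\le(1+2\eta)\sqrt p\,\hat\tau,$$
and put $\tilde\theta=\delta_{\hat\lambda}(z)$.

**Step 3.** With $g_*$ the minimizer for $\Lambda(p,d,K)$, return
$$\hat\theta^{(3)}=(1-G)\tilde\theta+Gz,\qquad G=g_*\big((1+3\eta)^2S/\hat\tau^2\big).$$

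The result is a convex combination of subset least squares estimators.

**Theorem 4.** *For all $p\ge3$, $d\ge0$ and $K\in[1,\infty]$,*
$$\rho(\hat\theta^{(3)})\le\big[1+C(\log p)^{-1/6}\big]\max\{2\log p,\ \Lambda(p,d,K)\}.$$

**Remark 1.** Estimating a scale from a quantile of the coefficients is classical (Lenth, 1989; Donoho and Johnstone, 1994), and Step 2 is a discrepancy rule (Morozov, 1966). Their combination separates the two costs. The low quantile keeps $\hat\tau$ under control unless almost all coordinates carry strong signals. In that remaining case, Step 2 removes the factor $\log p$ from the shrinkage error, and Step 3 limits the ratio to about $\Lambda$.

### 4.3 Extensions

Call an estimator *coordinatewise* if $\hat\theta_j=f_j(z_j,S)$ for some functions $f_j$. This class contains plug-in Adap with any deterministic penalty factor and studentized soft and hard thresholding. It also contains the shrinkage estimator in Proposition 1 of Giraud (2008).

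**Proposition 4.** *Let $K=\infty$, $p\to\infty$ and $d/\log p\to\beta\in[0,\infty)$. Every sequence of coordinatewise estimators satisfies*
$$\liminf\frac{\rho(\hat\theta)}{\log p}\ge\beta(e^{2/\beta}-1)>2,$$
*where the bound is $\infty$ for $\beta=0$.*

Hence, for $\log p/\log\log p\ll d\ll\log p$, all such rules miss even the optimal order.

Finally, suppose that the full model may be wrong. Then $R^*$ acquires the additional term $\|\mu-P\mu\|^2$.

**Corollary 3.** *Let $K=\infty$, and take the supremum in (2.1) over all $\mu\in\mathbb R^n$. If $p,d\to\infty$, the all-subset minimax ratio is asymptotic to $\max\{2\log p,\ n/d\}$.*

**Table 1.** Residual degrees of freedom for the ratio $[1+o(1)]\,2\log p$.

| Estimator | Full model | Condition | Status |
|---|---|---|---|
| Plug-in Adap (Peng, 2025) | Correct | $d\gtrsim p(\log p)^2$ | Sufficient |
| Any coordinatewise rule | Correct | $d/\log p\to\infty$ | Necessary |
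| Best estimator | Correct | $d\sim2\log p/\log\log p$ | Sharp threshold |
| Best estimator | Possibly wrong | $d\sim p/(2\log p)$ | Sharp threshold |

## 5 Conclusion and discussion

When the full model is correct, MA needs far fewer residual degrees of freedom than plug-in bounds suggest. If the optimal risk is small, the fitted coefficients supply an accurate variance estimate. The residuals are then needed only to check that those coefficients are not a dense signal resembling noise. Theorems 1 and 3 give the exact cost of this check.

The results have several limitations. They use Gaussian errors, and Section 4 uses an orthogonal basis. For fixed $d\ge1$, we know $c_d$ only through its variational definition. We do not claim that $M^2=o(a)$ is necessary. The error term in Theorem 4 decays slowly, so practical tuning needs separate study.

# Appendix

## A Proof of Proposition 1

Write $\ell(g)$ for the maximum in (2.2).

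If $d=0$, only $g(0)$ matters, and $\ell(g)=Ng(0)^2\vee K[1-g(0)]^2$. Balancing the two terms proves (ii), as well as (i) and the bounds in (iii) for $d=0$.

For $d\ge1$, the density of $W/t$ is $t^{d/2}e^{-ts/2}\pi_d(s)$. Its ratio to the density of $W$ is
$$t^{d/2}e^{-(t-1)s/2}. \tag{A.1}$$

*Part (i).* Replace $g$ by its nonincreasing rearrangement with respect to the law of $W$. This preserves $\mathbb Eg(W)^2$. For $t\ge1$, (A.1) is nonincreasing in $s$, so the Hardy–Littlewood inequality shows that $\mathbb E[1-g(W/t)]^2$ does not increase. Helly's selection theorem and dominated convergence then give a minimizer.

*Part (iii).* By Markov's inequality, $h=1_{[0,d]}$ is feasible for $I_d$. Hence
$$I_d\le\frac{(d/2)^{d/2}}{\Gamma(d/2+1)}\le e^{d/2},$$
and $c_d<e$. Conversely, for feasible $h$, $t>1$ and $0<x\le1$, the Cauchy–Schwarz inequality gives
$$1-t^{-1/2}\le\mathbb Eh(W/t)\le\mathbb P\{W<(1-x)d\}+\Big(t^{d/2}e^{-(1-x)d/2}\int h^2\pi_d\Big)^{1/2}.$$
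Taking $x=1$ shows that $I_d>0$. For fixed $x$ and $t$, the display gives $\liminf c_d\ge e^{1-x}/t$. Thus $c_d\to e$.

For feasible $h$, the function $g(s)=h(\Lambda_0s)$ satisfies
$$\ell(g)\le\Big(N\Lambda_0^{-d/2}\int h^2\pi_d\Big)\vee\Lambda_0.$$
Taking the infimum over $h$ yields $\Lambda\le\Lambda_0$.

For the lower bound we may assume $\Lambda_0\ge1$. Put $x=\Lambda_0^{-1/2}$, $\tilde g=g_*1_{[0,xd]}$ and $\ell'=\Lambda+1/x$. Then $\int\tilde g^2\pi_d\le e^{xd/2}\Lambda/N$. For $t\ge1$,
$$t\,\mathbb E[1-\tilde g(W/t)]^2\le\Lambda+t\,\mathbb P(W>txd)\le\ell'.$$
For $t<1$, the left side is at most $1\le\ell'$. So $h(s)=\tilde g(s/\ell')$ is feasible, and $NI_d\le e^{xd/2}(\ell')^{1+d/2}$. It follows that $\Lambda_0\le e^x\ell'$, whence
$$\Lambda\ge(1-x)\Lambda_0-1/x=\Lambda_0-2\sqrt{\Lambda_0}.$$

*Part (iv).* The upper bound follows from the choice $g=0$ and from (iii). For the lower bound, take $t=K\wedge N^{2/(d+2)}$. The triangle inequality in $L^2$, applied to $g_*(W/t)$ and $1-g_*(W/t)$, together with (A.1), gives
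$$1\le(t^{d/2}\Lambda/N)^{1/2}+(\Lambda/t)^{1/2}\le2(\Lambda/t)^{1/2}.$$
This also holds for $d=0$. ∎

## B Proof of the results in Section 3

We repeatedly use the identity
$$g^2+(t-1)(1-g)^2=b+t(g-b)^2,\qquad b=1-1/t. \tag{B.1}$$

### B.1 Lower bounds

**Lemma 1.** *For every estimator with finite ratio $\rho$, there is a function $g:[0,\infty)\to[0,1]$ such that, for all finite $t\in[1,K]$,*
$$\mathbb E\big\{g(W/t)^2+(t-1)[1-g(W/t)]^2\big\}\le\rho\,(1/N+1-1/t). \tag{B.2}$$

*Proof.* If $K<\infty$, rescale so that $\bar\sigma=1$. Replacing the estimator by its projection $\hat\theta$ onto $\mathbb V$ does not increase the loss.

Let $\sigma^2=1/t$ and draw $\theta\sim N(0,bI_p)$. Then $z\sim N(0,I_p)$, $S\sim W/t$, and $\theta\mid y\sim N(bz,(b/t)I_p)$. Given $S$, the residual vector is uniform on a sphere and independent of $z$. The conditional law of $y$ given $S$ therefore does not depend on $t$.

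Define $g_0(s)=p^{-1}\mathbb E[\langle\hat\theta,z\rangle\mid S=s]$ under this common law, and let $g$ be $g_0$ truncated to $[0,1]$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\|\hat\theta-bz\|^2\mid S\big]\ge p[g_0(S)-b]^2\ge p[g(S)-b]^2.$$
So the Bayes risk is at least $pb/t+p\,\mathbb E[g(W/t)-b]^2$.

By Assumption 2, $bz$ is an MA estimator, and its Bayes risk is $pb/t$. Hence the prior mean of $a\sigma^2+R^*$ is at most $(a+pb)/t$. The claim follows from (2.1) and (B.1). ∎

*Proof of Proposition 2.* At $t=1$, (B.2) gives $N\mathbb Eg(W)^2\le\rho$. For general $t$, it gives
$$t\,\mathbb E[1-g(W/t)]^2\le1+\rho(1+1/N).$$
Since $\rho^*\le N$, we obtain $\Lambda\le1+\rho^*(1+1/N)\le\rho^*+2$.

If $d=0$ and $K=\infty$, letting $t\to\infty$ forces $g(0)=1$. Then $\rho\ge N$. ∎

*Proof of the lower bounds in Theorem 1.* If $\gamma=\infty$, then $c_dN^{2/(d+2)}\to\infty$, and Propositions 1 and 2 apply. If $\gamma=0$, then (B.1) and (B.2) with $t=2$ give $\rho^*\ge1/(1+2/N)\to1$.

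Let $0<\gamma<\infty$, so that $d\to\infty$. Fix $t\in(1,T(\gamma))$ and $x\in(0,1)$ with $H(t)+x<\gamma$. Consider any subsequence of estimators with bounded ratios $\rho$.

For $s\ge(1-x)d/t$, the ratio (A.1) is at most $e^{d[H(t)+x]/2}$. Therefore
$$\mathbb Eg(W/t)^2\le\mathbb P\{W<(1-x)d\}+\rho N^{-1}e^{d[H(t)+x]/2}\to0.$$
Now (B.2) yields $t-1\le(1-1/t)\liminf\rho$, that is, $\liminf\rho\ge t$. Let $t\uparrow T(\gamma)$. ∎

### B.2 Preliminaries for the upper bounds

In all upper bounds we divide the data and $\bar\sigma$ by $\sigma$, so that $\sigma=1$. We write $r=R^*$ and let $w^*$ be an optimal weight vector. Define
$$L(w)=\|A_wz-\theta\|^2,\quad R(w)=\|B_w\theta\|^2+\operatorname{tr}A_w^2,\quad Q(w)=\|B_w\theta\|^2+\operatorname{tr}B_w^2.$$
The first lemma is a pathwise Gaussian form of bounds used by Zhang (2021) and Peng (2025).

**Lemma 2.** *There is a function $Z\ge0$ of $\xi$, with $\mathbb EZ^2\le16M^2$, such that for all $w$,*
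$$|L-R|\le Z\sqrt R,\qquad \big|\mathcal C_1-\|\xi\|^2-R\big|\le Z\sqrt R,\qquad \big|\|B_wz\|^2-Q\big|\le Z\sqrt Q. \tag{B.3}$$
*Moreover, simultaneously for all $v\ge0$,*
$$\sqrt{R(\hat w_v)}\vee\|\hat\theta_v-\theta\|\le\sqrt r+2Z+2\sqrt p\,|v-1|, \tag{B.4}$$
$$\|z-\hat\theta_v\|^2\le pv. \tag{B.5}$$

*Proof.* The three differences in (B.3) have mean zero. Since $0\preceq A_w\preceq I_p$, their variances satisfy, respectively,
$$\begin{aligned}4\|A_wB_w\theta\|^2+2\operatorname{tr}A_w^4&\le4R,\\ 4\|B_w^2\theta\|^2+2\operatorname{tr}[(2A_w-A_w^2)^2]&\le8R,\\ 4\|B_w^2\theta\|^2+2\operatorname{tr}B_w^4&\le4Q.\end{aligned}$$

Because $\sum_mw_m=1$, each difference can be written as a homogeneous quadratic in $w$. It thus ranges over a linear space of polynomials in $\xi$ of dimension at most $M^2$. If $(X_i)$ is an $L^2$-orthonormal basis of such a space, every member $X$ satisfies $X^2\le\mathbb EX^2\sum_iX_i^2$. Let $Z^2$ be the total of the three sums $\sum_iX_i^2$, weighted by $4$, $8$ and $4$. This proves (B.3).

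Put $U=Z+2\sqrt p\,|v-1|$. Since $\operatorname{tr}A_w\le\sqrt{pR(w)}$, we have $|\mathcal C_v-\|\xi\|^2-R|\le U\sqrt R$. Comparing $\hat w_v$ with $w^*$ gives
$$R(\hat w_v)-r\le U\big(\sqrt{R(\hat w_v)}+\sqrt r\big).$$
Hence $\sqrt{R(\hat w_v)}\le\sqrt r+U$. Together with $\sqrt L\le\sqrt R+Z$, this proves (B.4).

Finally, the derivative of $\mathcal C_v$ at $\hat w_v$ in the direction of the full model is $-2\|z-\hat\theta_v\|^2+2v(p-\operatorname{tr}A_{\hat w_v})$. It is nonnegative, which proves (B.5). ∎

**Lemma 3.** *Let $\tilde\theta$ and $\hat t\in(0,K]$ be functions of $z$ such that $\|z-\tilde\theta\|^2\le\kappa p\hat t$ for a constant $\kappa$. Put $G=g_*(S/\hat t)$ and $\hat\theta=(1-G)\tilde\theta+Gz$. Then*
$$\|\hat\theta-\theta\|\le\|\xi\|+(1-G)\sqrt{\kappa p\hat t},\qquad \mathbb E\|\hat\theta-\theta\|^2\le p\big(1+\sqrt{\kappa(\Lambda\vee1)}\big)^2.$$

*Proof.* The first bound follows from $\hat\theta-\theta=\xi-(1-G)(z-\tilde\theta)$. Since $S$ and $z$ are independent, $\mathbb E[(1-G)^2\hat t\mid z]$ is at most $\Lambda$ when $\hat t\ge1$. It is at most $1$ otherwise. Minkowski's inequality gives the second bound. ∎

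### B.3 Proof of Theorem 2

#### B.3.1 The variance estimate

Let $v_0\ge1$ be the minimum of $Q(w)/\operatorname{tr}B_w^2$ over the set in (3.1). On that set $Q\ge\varepsilon^2p$, so (B.3) gives
$$|\hat v/v_0-1|\le Z/(\varepsilon\sqrt p). \tag{B.6}$$

If $r<(1-\varepsilon)^2p$, then $(\operatorname{tr}B_{w^*}^2)^{1/2}\ge\sqrt p-\sqrt r>\varepsilon\sqrt p$. So $w^*$ belongs to the set in (3.1), and
$$r\ge(v_0-1)\operatorname{tr}B_{w^*}^2+\operatorname{tr}A_{w^*}^2.$$
Applying (B.1) to the eigenvalues of $A_{w^*}$ shows that
$$r<(1-\varepsilon)^2p\quad\Longrightarrow\quad1-1/v_0\le r/p. \tag{B.7}$$

It suffices to bound the risk ratio along an arbitrary sequence of means. Passing to a subsequence, assume $r/p\to\alpha\in[0,1]$ and $v_0\to v_\infty\in[1,\infty]$. Note that $a\to\infty$ and $Z/\sqrt p\to0$ in $L^2$.

For fixed $\zeta>0$, the event $F=\{Z>\zeta\sqrt p\}$ has probability $o(a/p)$. Since $(x-2p)_+\le(x-p)^2/(4p)$, every event $F'$ of probability $o(a/p)$ satisfies
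$$\mathbb E\|\xi\|^21_{F'}\le2p\,\mathbb P(F')+\tfrac12=o(a). \tag{B.8}$$

If $\alpha=0$, then (B.6) and (B.7) give $v_0\to1$ and $\sqrt p\,|\hat v-1|\le v_0r/\sqrt p+v_0Z/\varepsilon$. By (B.4) and $M^2=o(a)$,
$$\mathbb E\|\hat\theta_{\hat v}-\theta\|^2\le[1+o(1)](a+r). \tag{B.9}$$
In this case, for large $n$, we also have on $F^c$
$$|\hat v-1|\le2\zeta/\varepsilon,\qquad\mathcal C_{\hat v}(w^*)\le(1+2\zeta)p. \tag{B.10}$$
The second bound uses (B.3), $Q(w^*)\le p+r$ and $\operatorname{tr}A_{w^*}\le\sqrt{pr}$.

#### B.3.2 Proof of part (i)

Here $d\to\infty$. By (B.5) and the definition of $\mathcal E$,
$$\|\hat\theta^{(1)}-\theta\|^2\le2\|\xi\|^2+2up\hat\sigma^2. \tag{B.11}$$

*Case $\alpha=0$.* Fix $u'\in(T(\gamma),u)$. For sufficiently small $\zeta$, (B.10) implies $\mathcal E^c\subseteq F\cup\{\hat\sigma^2<1/u'\}$. The chi-square Chernoff bound gives
$$\mathbb P(\hat\sigma^2<1/u')\le e^{-dH(u')/2}=o(a/p).$$
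Since $F$ is independent of $\hat\sigma^2$, we also have $\mathbb E\hat\sigma^21_{\mathcal E^c}=o(a/p)$. By (B.8) and (B.11), the event $\mathcal E^c$ contributes $o(a)$ to the risk. By (B.9), the ratio is at most $1+o(1)$.

*Case $\alpha>0$.* By (B.11), the loss divided by $r$ is bounded in $L^2$. It therefore suffices to bound this quotient in probability. On $\mathcal E^c$ it is at most $1+o_P(1)$, by (B.4) and $\hat\sigma^2\to_P1$.

If $v_\infty>u$, then $\mathbb P(\mathcal E)\to0$ by (B.6), and we are done. Suppose that $v_\infty\le u$. Then $\hat v\to_Pv_\infty$ and
$$v_\infty-1\le u\alpha. \tag{B.12}$$
Indeed, if $\alpha<(1-\varepsilon)^2$, this follows from (B.7). Otherwise $\alpha\ge1-2\varepsilon\ge1-1/u$, which again implies it.

We bound $L(\hat w_{\hat v})$ in two ways. First, (B.4) and (B.12) give
$$L(\hat w_{\hat v})/r\le(1+2u\sqrt\alpha)^2+o_P(1).$$
Second, $R(\hat w_{\hat v})=O_P(p)$ by (B.4). Using (B.3) and $v_\infty\ge1$, we obtain
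$$L(\hat w_{\hat v})=\mathcal C_1(\hat w_{\hat v})-p+o_P(p)\le\mathcal C_{\hat v}(\hat w_{\hat v})-p+o_P(p).$$
On $\mathcal E$, the right side is at most $p(v_\infty-1+\varepsilon u)+o_P(p)$. Hence, on $\mathcal E$,
$$L(\hat w_{\hat v})/r\le u(1+\varepsilon/\alpha)+o_P(1).$$
Use the first bound if $\alpha\le\sqrt\varepsilon$, and the second otherwise. ∎

#### B.3.3 Proof of part (ii)

Here $\Lambda\to\infty$. By (B.5), Lemma 3 applies with $\hat t=\hat v/(1+\varepsilon)$ and $\kappa=1+\varepsilon$.

If $\alpha\ge(1-\varepsilon)^2$, its second bound proves the claim.

If $0<\alpha<(1-\varepsilon)^2$, then $\mathbb E\hat v=O(1)$ by (B.6) and (B.7). The first bound of Lemma 3 gives a risk of $O(p)$. The ratio is then $O(1)=o(\Lambda)$.

If $\alpha=0$, take $\zeta=\varepsilon^2/2$. By (B.10) and monotonicity, $G\le g_*(S)$ on $F^c$. Hence, by independence and (B.8),
$$\mathbb EG^2\|\xi\|^2\le p\Lambda/N+o(a)=a\Lambda+o(a).$$
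Since $\|\hat\theta^{(2)}-\theta\|\le\|\hat\theta_{\hat v}-\theta\|+G\|\xi\|$, (B.9) bounds the ratio by $[1+o(1)](1+\sqrt\Lambda)^2\sim\Lambda$. ∎

### B.4 Proof of Proposition 3

We have $\mathbb E(\hat\sigma^2-1)^2=2/d$. By (B.4) and the Cauchy–Schwarz inequality, the risk is at most
$$\big(\sqrt r+8M+\sqrt{8p/d}\big)^2\le(a+r)\big[1+(8M+\sqrt{8p/d})^2/a\big].$$

For the lower bound, take $\theta=0$, so that $r=0$. By (B.5), $\|\hat\theta_{\hat\sigma^2}\|\ge\|\xi\|-\sqrt p\,\hat\sigma$. Consider the independent events $\{\|\xi\|^2\ge p\}$ and $\{\hat\sigma^2\le1-1/(2\sqrt d)\}$. Their probabilities are positive for each $p$ and $d$, and have positive limits by the central limit theorem. They are thus bounded below. On their intersection, the loss is at least $p/(16d)$. ∎

### B.5 Proof of Corollary 1

Only the upper bound needs proof. We use the blocking argument of Cavalier and Tsybakov (2001).

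Fix $\zeta\in(0,1)$. Divide $\{1,\dots,p\}$ into consecutive blocks of sizes $\lceil\zeta^{-1}(1+\zeta)^{k-1}\rceil$, $k\ge1$, truncating the last one. There are $O(\log p)$ blocks, and each is at most $1+2\zeta$ times as long as its predecessor. Let $\mathcal M'$ contain $\{0\}$ and the nested models that end at block boundaries.

A nested average multiplies $z_j$ by a factor $b_j$, with $1\ge b_1\ge\dots\ge b_p\ge0$. Raise each $b_j$ to the first value in its block. This gives an average over $\mathcal M'$ with no larger bias. Comparing each block with its predecessor bounds the new variance by $\lceil\zeta^{-1}\rceil+(1+2\zeta)\sum_jb_j^2$.

For large $n$, it follows that
$$a+R^*(\mathcal M')\le(1+2\zeta)[a+R^*(\mathcal M_{AN})].$$
Apply Theorem 1 to $\mathcal M'$ and let $\zeta\downarrow0$. ∎

## C Proof of the results in Section 4

### C.1 Proof of Theorem 3 and Corollary 2

Theorem 3 of Donoho and Johnstone (1994) states that, for $z\sim N(\theta,\sigma^2I_p)$ with known $\sigma$,
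$$\inf_{\hat\theta}\sup_\theta\frac{\mathbb E\|\hat\theta-\theta\|^2}{\sigma^2+\sum_j(\theta_j^2\wedge\sigma^2)}\sim2\log p.$$
For known $\sigma$, the statistic $z$ is sufficient, and $R^*\le\sum_j(\theta_j^2\wedge\sigma^2)$. Hence $\rho^*_{AS}\ge[1-o(1)]\,2\log p$ uniformly in $d$ and $K$; see also Theorem 2 of Peng (2025).

Proposition 2 supplies the other lower bound, and Theorem 4 supplies the upper bound. Formula (4.1) follows from Proposition 1(iii).

In Corollary 2(i), either side of the equivalence forces $d\to\infty$, and then $c_d\to e$. Taking logarithms in the condition $\limsup ep^{2/(d+2)}/(2\log p)\le1$ proves the claim. Part (ii) follows from Proposition 1(ii). ∎

### C.2 Proof of Theorem 4

Take $\sigma=1$, so that $1\le\bar\sigma^2\le K$. Write $\hat\theta=\hat\theta^{(3)}$ and
$$r_j=\frac{\theta_j^2}{1+\theta_j^2},\qquad r=\sum_jr_j,\qquad D=2\log p\vee\Lambda(p,d,K).$$
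Note that $\eta\le1/10$ and $\eta^{-6}\le CD$. We must show that the risk is at most $(1+C\eta)D(1+r)$. Lemma 3 applies with
$$\hat t=\hat\tau^2/(1+3\eta)^2,\qquad\kappa=(1+2\eta)^2(1+3\eta)^2.$$

#### C.2.1 Large and intermediate optimal risks

If $r>(1-3\eta)p$, Lemma 3 bounds the risk by $p(1+\sqrt{\kappa D})^2\le(1+C\eta)Dr$.

From now on let $r\le(1-3\eta)p$, and put $J=\{j:\theta_j^2\le1/\eta\}$. Since
$$3\eta p\le\sum_j(1+\theta_j^2)^{-1}\le|J|+\eta p,$$
we have $|J|\ge2\eta p$. Fewer than $\eta p$ indices satisfy $|z_j|<|z|_{(m)}$. Hence
$$|z|_{(m)}^4\le\frac2{|J|}\sum_{j\in J}z_j^4.$$
Because $q\ge\eta$, this gives $\mathbb E\hat\tau^4\le C\eta^{-6}$. By the first bound of Lemma 3,
$$\mathbb E\|\hat\theta-\theta\|^4\le Cp^2\eta^{-6}. \tag{C.1}$$
If $r\ge\eta^2p$, the risk is therefore at most $C\eta^{-5}r\le C\eta Dr$. It remains to treat $r<\eta^2p$.

#### C.2.2 The scale and the threshold when the optimal risk is small

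Let $\Psi(x)=\mathbb P(|\xi_1|\le x)$. On $[0,1/2]$ we have $1/2\le\Psi'\le1$. Thus $\eta\le q\le2\eta$, and
$$\Psi((1-\eta)q)\le\eta-\eta^2/2,\qquad\Psi((1+\eta)q)\ge\eta+\eta^2/2.$$
By symmetry and unimodality of the normal density,
$$(1-2r_j)\Psi(x)\le e^{-\theta_j^2/2}\Psi(x)\le\mathbb P(|z_j|\le x)\le\Psi(x).$$

The expected number of $|z_j|$ below $(1-\eta)q$ is therefore at most $p(\eta-\eta^2/2)$. The expected number below $(1+\eta)q$ is at least
$$p(1-2\eta^2)(\eta+\eta^2/2)\ge p(\eta+\eta^2/4).$$
By Hoeffding's inequality and Gaussian concentration, the event
$$\mathcal A=\big\{1\le\hat\tau\le1+3\eta,\ \ \|\xi\|\le(1+\eta)\sqrt p\big\}$$
satisfies $\mathbb P(\mathcal A^c)\le3e^{-p\eta^4/8}$. By (C.1) and the Cauchy–Schwarz inequality, $\mathcal A^c$ contributes at most $C$ to the risk.

Define
$$\lambda_+=(1+3\eta)\sqrt{2\log p},\qquad\lambda_-^2=2\log p\wedge(\eta^2p/r-1),$$
with $\lambda_-^2=2\log p$ if $r=0$. We have $|x-\delta_\lambda(x)|\le|x|\wedge\lambda$ and $\theta_j^2\wedge\lambda^2\le(1+\lambda^2)r_j$. So on $\mathcal A$,
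$$\|z-\delta_{\lambda_-}(z)\|\le\|\xi\|+\sqrt{(1+\lambda_-^2)r}\le(1+2\eta)\sqrt p.$$
It follows that $\lambda_-\le\hat\lambda\le\lambda_+$ on $\mathcal A$. The inequality $e^{-x}\le1/(ex)$ also gives
$$pe^{-\lambda_-^2/2}\le1+2r/\eta^2. \tag{C.2}$$

#### C.2.3 Finalizing the proof

Put $\Delta=\tilde\theta-\theta$, so that $\hat\theta-\theta=(1-G)\Delta+G\xi$. On $\mathcal A$ we have $G\le g_*(S)$, and hence
$$\|\hat\theta-\theta\|^2\le\|\Delta\|^2+|\langle\xi,\Delta\rangle|+g_*(S)^2\|\xi\|^2.$$
The last term has expectation at most $\Lambda$. We split the other two by the size of $\theta_j$.

*Coordinates with $|\theta_j|>1$.* Let $x_j=|\theta_j|\wedge\lambda_+\ge1$. On $\mathcal A$, the garrote multiplies $z_j$ by a number in $[0,1]$ and moves it by at most $\lambda_+$. Thus $|\Delta_j|\le|\xi_j|+x_j$. Since $r_j\ge x_j^2/(1+x_j^2)$,
$$\mathbb E(\Delta_j^2+|\xi_j\Delta_j|)1_{\mathcal A}\le(2+x_j)^2\le[(2+\lambda_+)^2+9]\,r_j.$$

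*Coordinates with $|\theta_j|\le1$.* Here $\theta_j^2\le2r_j$. On $\mathcal A$,
$$|\tilde\theta_j|\le2(|z_j|-\lambda_-)_+,\qquad|\Delta_j|\le3|\theta_j|+2(|\xi_j|-\lambda_-)_+.$$
Since $\mathbb E(|\xi_1|-\lambda)_+^2\le e^{-\lambda^2/2}$, we obtain
$$\mathbb E\Delta_j^21_{\mathcal A}\le18\theta_j^2+8e^{-\lambda_-^2/2}.$$

For the cross term, let $k(x)=\mathbb E\,|\xi_1|(|\xi_1+x|-\lambda_-)_+$. This function is even, and $k(0)=\mathbb P(|\xi_1|>\lambda_-)\le e^{-\lambda_-^2/2}$. With $\phi$ the standard normal density,
$$k''(x)=|\lambda_--x|\,\phi(\lambda_--x)+|\lambda_-+x|\,\phi(\lambda_-+x)\le1.$$
Hence $\mathbb E|\xi_j\tilde\theta_j|1_{\mathcal A}\le2k(\theta_j)\le2e^{-\lambda_-^2/2}+\theta_j^2$. Also,
$$\mathbb E\Big|\sum_{j:|\theta_j|\le1}\xi_j\theta_j\Big|\le\sqrt{2r}\le1+r.$$
By (C.2), these coordinates contribute at most $C(1+r/\eta^2)$ in total.

Adding all contributions gives
$$\mathbb E\|\hat\theta-\theta\|^2\le[(2+\lambda_+)^2+C\eta^{-2}]\,r+\Lambda+C\le(1+C\eta)D(1+r).\qquad∎$$

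### C.3 Proof of Proposition 4

We may assume that the ratio $\rho$ is finite. Let $f=p^{-1}\sum_jf_j$. Let $\mathbb P_{\vartheta,v}$ be the law of $(z_1,S)$ when $\theta_1=\vartheta$ and $\sigma^2=v$. Taking all $\theta_j$ equal and applying Jensen's inequality gives
$$\mathbb E_{0,v}f^2\le\rho v/p,\qquad\mathbb E_{\vartheta,1}(f-\vartheta)^2\le\rho(1+1/p).$$

Fix $x\in(0,1)$, and define $\vartheta>0$, $v$ and an event $\mathcal B$ by
$$\vartheta^2=\frac{\rho(1+1/p)}{(1-x)^3},\qquad v=1+\frac{\vartheta^2}{d+1},\qquad\mathcal B=\{f\ge x\vartheta\}.$$
Markov's inequality yields $\mathbb P_{\vartheta,1}(\mathcal B)\ge x$ and $\mathbb P_{0,v}(\mathcal B)\le v/(x^2p)$.

Under $\mathbb P_{\vartheta,1}$, the log-likelihood ratio against $\mathbb P_{0,v}$ is
$$\frac{d+1}2\log v+\frac{\vartheta\xi_1}v-\frac{1-1/v}2\,(\xi_1^2+S-d-1).$$
Its mean is the first term. Its variance is $\vartheta^2/v^2+(d+1)(1-1/v)^2/2\le d+1$. By Chebyshev's inequality, it exceeds its mean by more than $\sqrt{2(d+1)/x}$ with probability at most $x/2$. A change of measure now gives
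$$\frac v{x^2p}\ge\mathbb P_{0,v}(\mathcal B)\ge\frac x2\,v^{-(d+1)/2}e^{-\sqrt{2(d+1)/x}}.$$
Since $d=O(\log p)$, it follows that
$$\vartheta^2\ge(d+1)\Big(\exp\Big\{\frac{[2-o(1)]\log p}{d+3}\Big\}-1\Big).$$
Divide by $\log p$, take the lower limit, and let $x\downarrow0$. ∎

### C.4 Proof of Corollary 3

*Lower bound.* The bound $[1-o(1)]\,2\log p$ still holds because the parameter space has grown.

Repeat the proof of Lemma 1 in $\mathbb R^n$, with $\mu\sim N(0,bI_n)$ and $\sigma^2=1/t$. Now $y\sim N(0,I_n)$ for every $t$, so $g$ is a constant. The prior mean of $R^*$ is at most $pb/t+db$. Hence
$$n[g^2+(t-1)(1-g)^2]\le\rho\,[1+pb+d(t-1)].$$
Taking $t=1$ and $t\to\infty$ gives $ng^2\le\rho$ and $n(1-g)^2\le\rho d$. Thus $\rho\ge n/(1+\sqrt d)^2\sim n/d$.

*Upper bound.* In Step 3, replace $g_*$ by $g=1_{[0,(1-x)d]}$ with $x=d^{-1/3}$. Take $\sigma=1$ and put $\omega=\|\mu-P\mu\|^2$. The loss is $\omega+\|\hat\theta-\theta\|^2$, and the optimal risk is $\omega+r$, with $r$ as in Section C.2.

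The variable $S$ is independent of $z$, has mean $d+\omega$, and is stochastically at least as large as $\chi_d^2$. Therefore
$$p\,\mathbb Eg(S)^2\le pe^{-dx^2/4}=o(n/d).$$
For $r\le(1-3\eta)p$, the proof of Theorem 4 applies with this quantity in place of $\Lambda$.

For $r>(1-3\eta)p$, Markov's inequality gives $t\,\mathbb E[1-g(S/t)]^2\le(1+\omega/d)/(1-x)$ for all $t>0$. The argument of Lemma 3, with $(1+s)^2\le1+\eta^{-1}+(1+\eta)s^2$, bounds the risk by
$$\omega+p\Big(1+\sqrt{\frac{\kappa(1+\omega/d)}{1-x}}\Big)^2\le\frac{Cr}\eta+[1+o(1)]\frac nd\,\omega.$$
Since $1/\eta=o(\log p)$, the result follows. ∎
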